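# Sharp limits on raising the washout threshold of an algal-bacterial consortium via time-varying control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algal-bacterial consortium of Asswad, Djema, Bernard, Gouzé and Cinquemani, controlled through the dilution rate and the bacterial allocation to vitamin synthesis. Under constant controls, the two species coexist up to a known dilution rate. For concave kinetics, we determine how far time-varying controls can raise this threshold, measured as a mean dilution rate. Varying only one control gains nothing. If both vary and the dilution rate never exceeds $\kappa$ times its mean, the threshold grows by a factor of at most $1+2\sqrt{\kappa-1}/\kappa$ for $\kappa\le2$, and at most $2$ beyond. These constants are approached by Monod kinetics at low feed. For Monod kinetics under explicit low-feed conditions, and $\kappa$ large enough, we obtain the threshold exactly. For chains of $n$ trophic levels, with no restriction on $\kappa$, the sharp factor is $n$. Finally, when cell mortality is added, we find the exact critical algal death rates under constant and under time-varying dilution.

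## I. Introduction

In a cross-feeding consortium, one species supplies a resource that another needs. Asswad et al. [1] introduced a model of this kind, in which bacteria synthesize a vitamin for microalgae in a continuous bioreactor. An optogenetic input divides bacterial resources between growth and synthesis. They characterized coexistence under constant controls and observed numerically that cyclic controls increase the harvest. The follow-up [2] treats further steady-state criteria and reports that the optima generally lie near the washout boundary. According to [2], an extended version of [1], which we have not consulted, proves joint log-concavity of the static productivity.

Time-varying operation is known to change the outcome of population models. Periodic dilution allows competitors to coexist [3, Ch. 7], [4], and switching between two unfavorable environments can rescue a population [5]. Periodic and constant inputs of equal mean are compared for the chemostat in [6], and for feedforward cascades in [7]. To our knowledge, the extent to which control can move the washout boundary of a cross-feeding consortium has not been determined.

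In this paper, we ask how far the coexistence condition of [1] can be improved. For concave kinetics, we show that the threshold can at most double and that any improvement requires both controls to vary. We find the best possible factor for every ratio of peak to mean dilution. In an explicit low-feed region of Monod parameters, bang-bang cycles with a sufficient peak dilution approach the exact threshold. The cycles combine two classical ideas, slow periodic operation [8] and the separation of growth from production [9]. We then treat longer chains and cell mortality.

Section II recalls the model, and Section III states the static and dynamic problems. Upper bounds are proved in Section IV and shown to be sharp in Section V. Section VI contains the two extensions. Section VII evaluates the results for the parameters of [1], and Section VIII concludes.

## II. Consortium model and analysis

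Let $s,e,v,c$ be the concentrations of glucose, bacteria, free vitamin and algae, and let $q$ be the algal vitamin quota. In the notation of [1], we rescale $(e,v,q,c)$ to $(e/\gamma,\ v/(\beta\gamma),\ q/q_{\min},\ q_{\min}c/(\beta\gamma))$ and replace $\rho(\cdot)$ by $\rho(\beta\gamma\,\cdot)/q_{\min}$. With $S=s_{\rm in}$ and $m=\mu_{\max}$, the model becomes

$$
\begin{aligned}
\dot s&=-\varphi(s)e+d(S-s), &\dot e&=(1-\alpha)\varphi(s)e-de,\\
\dot v&=\alpha\varphi(s)e-\rho(v)c-dv, &\dot q&=\rho(v)-m(q-1),\\
\dot c&=(\mu(q)-d)c, &\mu(q)&=m(1-1/q).
\end{aligned}\tag{1}
$$

The controls are measurable, with $0\le\alpha(t)\le1$ and $d(t)\ge0$ bounded. All solutions considered start with $s,v\ge0$, $e,c>0$ and $q\ge1$.

Throughout, **$\varphi$ and $\rho$ are $C^1$, concave, strictly increasing, and zero at $0$**. This includes the Monod functions of [1]. The algal growth rate at a constant vitamin level,

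$$\psi(v)=\mu\big(1+\rho(v)/m\big)=\frac{m\rho(v)}{m+\rho(v)},$$

has the same properties. It is a Monod function when $\rho$ is one.

### A. Mass balance

Let $p=v+qc$ be the total vitamin, and set $x=e+p$ and $z=s+x$. Then

$$\dot p=\alpha\varphi(s)e-dp,\qquad \dot x=\varphi(s)e-dx,\qquad \dot z=d(S-z).\tag{2}$$

Hence solutions are bounded, and $z\to S$ whenever $\int_0^\infty d=\infty$.

### B. Steady states

For constant controls with $d>0$, it is shown in [1, Sec. II] that a coexistence equilibrium exists if and only if $d<\psi(\alpha(S-\sigma))$, where $\sigma<S$ solves $(1-\alpha)\varphi(\sigma)=d$. The largest steady vitamin supply at dilution rate $d$ is therefore

$$P(d)=\sup_{0<\sigma\le S}\,(S-\sigma)\Big(1-\frac d{\varphi(\sigma)}\Big).\tag{3}$$

This function is convex, continuous and nonincreasing, with $P(0)=S$ and $P(d)=0$ for $d\ge\varphi(S)$.

## III. Washout threshold problems

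### A. Static problem

Some constant $\alpha$ gives coexistence at rate $d$ if and only if $d<\psi(P(d))$. The static threshold $D_{\rm stat}$ is thus the unique solution of

$$D_{\rm stat}=\psi(P(D_{\rm stat})).\tag{4}$$

It equals $\max_\alpha\psi_\alpha(s_{\rm in})$ in the notation of [1].

### B. Dynamic problem

Consider controls that have a mean dilution rate $D=\lim_{T\to\infty}T^{-1}\int_0^Td>0$. The algae *survive* if they do not decay exponentially, that is, if $\limsup_{t\to\infty}t^{-1}\ln c(t)=0$. For $1\le\kappa\le\infty$, define

$$D_{\rm dyn}(\kappa)=\sup\{D:\ \text{the algae survive in some solution with mean dilution } D\text{ and }d(t)\le\kappa D\}.$$

Clearly $D_{\rm dyn}(\kappa)\ge D_{\rm stat}$. Our upper bounds apply to this weak notion of survival. Our constructions give the stronger property of *persistence*, meaning that all populations stay bounded away from zero.

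## IV. Upper bounds on the dynamic threshold

### A. Time averages

Fix a surviving solution, and times $T_k\to\infty$ with $T_k^{-1}\ln c(T_k)\to0$. Write $\langle f\rangle=\lim_kT_k^{-1}\int_0^{T_k}f$. After passing to a subsequence, this limit exists for each of the finitely many bounded functions averaged below. Set $g=\varphi(s)e/x$.

**Lemma 1.** *We have $\langle s\rangle+\langle e\rangle+\langle p\rangle=S$ and*

$$D=\langle g\rangle\le\varphi(\langle s\rangle),\qquad D=\langle\mu(q)\rangle\le\psi(\langle v\rangle)\le\psi(\langle p\rangle).$$

*Proof.* The first identity follows from $z\to S$. Since $x$ is bounded and $x\ge c$, we also have $T_k^{-1}\ln x(T_k)\to0$. Averaging $\dot x/x=g-d$ and $\dot c/c=\mu(q)-d$ gives the other two equalities. Averaging the quota equation gives $\langle q\rangle=1+\langle\rho(v)\rangle/m$. The inequalities follow from $g\le\varphi(s)$, $v\le p$, and Jensen's inequality for $\varphi$, $\mu$ and $\rho$. ∎

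**Lemma 2.** *We have $\langle p\rangle\le\langle P(d)\rangle$.*

*Proof.* Since $D>0$, eventually $s>0$. Let $\Phi$ be a primitive of $1/\varphi$. The glucose equation gives

$$e=\frac{d(S-s)}{\varphi(s)}-\frac{\mathrm d}{\mathrm dt}\Phi(s),\tag{5}$$

and therefore

$$p=(z-S)+(S-s)\Big(1-\frac d{\varphi(s)}\Big)+\frac{\mathrm d}{\mathrm dt}\Phi(s).$$

The first term tends to zero. The second is at most $P(d)$ if $s\le S$, and at most $|z-S|\sup d/\varphi(S)$ otherwise. Since $P\ge0$ and $\Phi(s(t))$ is bounded above, averaging proves the claim. ∎

### B. A single varying control

**Proposition 3.** *If either $d$ or $\alpha$ is constant, survival implies $D\le D_{\rm stat}$.*

*Proof.* By Lemma 1 and (4), it suffices to show that $\langle p\rangle\le P(D)$. For constant $d$, this is Lemma 2.

For constant $\alpha$, (2) gives $\frac{\mathrm d}{\mathrm dt}(p/x)=g\,(\alpha-p/x)$. Since $\langle g\rangle>0$, we have $\int_0^\infty g=\infty$, so $p/x\to\alpha$. With $\sigma=\langle s\rangle$, it follows that $D=\langle g\rangle\le(1-\alpha)\varphi(\sigma)$. Hence

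$$\langle p\rangle=\alpha(S-\sigma)\le\big(1-D/\varphi(\sigma)\big)(S-\sigma)\le P(D).\qquad∎$$

### C. Two varying controls

The next lemma compares $P$ with the vitamin supply for a linear growth law.

**Lemma 4.** *There are $a,L>0$ such that $\varphi(\sigma)\le a(\sigma-S+L)$ for all $\sigma\ge0$, and*

$$P(d)\le\big(\sqrt L-\sqrt{d/a}\big)_+^2\quad\text{for all }d\ge0,$$

*with equality at $d=D_{\rm stat}$.*

*Proof.* Since $P(D_{\rm stat})>0$, the supremum (3) at $d=D_{\rm stat}$ is attained at some $\sigma_*\in(0,S)$. Write the tangent to $\varphi$ at $\sigma_*$ as $a(\sigma-S+L)$. Then $a,L>0$, and concavity gives the first claim. Substituting $y=\sigma-S+L$, we get

$$P(d)\le\sup_{0<y\le L}(L-y)\Big(1-\frac d{ay}\Big)=\big(\sqrt L-\sqrt{d/a}\big)_+^2 .$$

The function maximized here is concave in $y$. For $d=D_{\rm stat}$, it has the same value and derivative at $y=\sigma_*-S+L$ as the function in (3) has at $\sigma_*$. That derivative is zero, so the two suprema agree. ∎

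**Theorem 5.** *For all $1\le\kappa\le\infty$, we have $D_{\rm dyn}(\kappa)\le K(\kappa)D_{\rm stat}$, where*

$$K(\kappa)=\begin{cases}1+2\sqrt{\kappa-1}/\kappa&\text{if }\kappa\le2,\\ 2&\text{if }\kappa\ge2.\end{cases}$$

*Proof.* Take a surviving solution with $G=D/D_{\rm stat}\ge1$, and set $u=\sqrt{D/(aL)}$. Concavity and (4) give $\psi(GP(D_{\rm stat}))\le D$. By Lemma 1, therefore, $\langle p\rangle\ge GP(D_{\rm stat})$. The equality in Lemma 4 now yields

$$\sqrt G=u+\sqrt{GP(D_{\rm stat})/L}\le u+\sqrt{\langle p\rangle/L}.\tag{6}$$

Lemmas 1 and 4 also give $D\le a(\langle s\rangle-S+L)\le a(L-\langle p\rangle)$, that is, $\langle p\rangle/L\le1-u^2$. Thus

$$\sqrt G\le u+\sqrt{1-u^2}\le\sqrt2,\tag{7}$$

which settles $\kappa\ge2$.

For $\kappa<2$, set $u_0=\kappa^{-1/2}>2^{-1/2}$, and note that $u_0+\sqrt{1-u_0^2}=\sqrt{K(\kappa)}$. If $u\ge u_0$, the claim follows from (7), whose middle term decreases on $[u_0,1]$.

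If $u<u_0$, the function $\delta=d/(aL)$ has mean $u^2$ and satisfies $\delta\le(u/u_0)^2<1$. Hence $\sqrt\delta\ge\delta u_0/u$, and Lemmas 2 and 4 give

$$\langle p\rangle/L\le\big\langle(1-\sqrt\delta)^2\big\rangle\le1-2uu_0+u^2.$$

By (6), $\sqrt G\le u+\sqrt{(u_0-u)^2+1-u_0^2}\le u_0+\sqrt{1-u_0^2}$. ∎

## V. Bang-bang controls and sharpness

### A. A periodic control

Define

$$H=\Big(\frac1{\varphi(S)}+\frac1{\psi(S)}\Big)^{-1}.$$

To approach this rate, we keep the bacteria scarce. The reactor then holds almost only glucose while the bacteria grow, and almost only vitamin while the algae grow.

**Proposition 6.** *Let $0<D<H$. There is $d_1\in(D,\varphi(S))$ such that, for $\theta=D/d_1$ and all sufficiently large $T$, the $T$-periodic control*

$$(\alpha,d)=\begin{cases}(0,d_1)&\text{on }[0,\theta T)\quad\text{(flush phase)},\\(1,0)&\text{on }[\theta T,T)\quad\text{(rest phase)}\end{cases}$$

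*makes every solution persistent, with a positive long-run harvest rate. In particular, $D_{\rm dyn}(\kappa)\ge H$ whenever $\kappa>1+\varphi(S)/\psi(S)$.*

*Proof.* Choose $\eta\in(0,S/6)$ so small that $d_1=\varphi(S-\eta)$ satisfies

$$\frac D{d_1}+\frac D{\psi(S-6\eta)}<1.\tag{8}$$

After finitely many periods, $|z-S|\le\eta/4$ and $q\le\bar q:=2+\rho(S)/m$. Let $e_k,c_k$ be the values at the start of period $k$. The positive constants $t_0,t_1,t_2,\nu$ below depend neither on $T$ nor on the solution.

*Bacteria.* In the flush phase $\dot p=-d_1p$, so $p\le\eta/4$ after a time $t_0$. From then on, $e\le\eta/4$ implies $s\ge S-3\eta/4$, and hence $\dot e/e\ge\nu$. Likewise, $e\ge2\eta$ implies $s\le S-7\eta/4$, and hence $\dot e/e\le-\nu$. Before $t_0$ we have $\dot e/e\ge-d_1$, and in the rest phase $e$ is constant. For large $T$, therefore,

$$\min\{\eta/4,\,2e_k\}\le e_{k+1}\le2\eta.$$

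Eventually $\eta/4\le e\le2\eta$ in every rest phase.

*Algae.* In such a phase $\dot s\le-\eta\varphi(s)/4$. After a time $t_1$ we thus have $s\le\eta$ and $p\ge S-4\eta$.

Suppose that $c_{k+1}<\eta/\bar q$. Since $c$ is nondecreasing in the rest phase, $qc<\eta$ throughout it, and so $v\ge S-5\eta$ after $t_1$. The quota equation then gives $\mu(q)\ge\psi(S-6\eta)$ after a further time $t_2$. Consequently

$$\ln(c_{k+1}/c_k)\ge\psi(S-6\eta)\big((1-\theta)T-t_1-t_2\big)-DT,$$

which exceeds $\ln2$ for large $T$, by (8). In all cases $c_{k+1}\ge\min\{\eta/\bar q,\,2c_k\}$, so eventually $c_k\ge\eta/\bar q$.

Within a period, each population stays above $\exp(-DT)$ times its starting value. This proves persistence. The harvest $\int d(t)c(t)\,\mathrm dt$ per period is eventually at least $(1-\exp(-DT))\eta/\bar q$. Finally, $d_1/D<\varphi(S)/D$, which tends to $1+\varphi(S)/\psi(S)$ as $D\uparrow H$. ∎

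### B. Sharpness of the bound

**Theorem 7.** *Fix the kinetics, and let $a_0=\varphi'(0)$ and $b_0=\rho'(0)=\psi'(0)$. If $\kappa>1+a_0/b_0$, then*

$$\lim_{S\to0}\frac{D_{\rm dyn}(\kappa)}{D_{\rm stat}}=1+\frac{2\sqrt{a_0b_0}}{a_0+b_0}.\tag{9}$$

*For every $\kappa\in[1,\infty]$, the supremum of $D_{\rm dyn}(\kappa)/D_{\rm stat}$ over all Monod kinetics and all feeds equals $K(\kappa)$.*

*Proof.* For linear functions $\varphi(s)=as$ and $\psi(v)=bv$, the solution of (4) is $S(a^{-1/2}+b^{-1/2})^{-2}$. The solution of (4) is nondecreasing in $\varphi$ and $\psi$. On $[0,S]$, each of these functions lies between its chord and its tangent at $0$. Hence

$$D_{\rm stat}/S\to(a_0^{-1/2}+b_0^{-1/2})^{-2}.$$

For small $S$, Proposition 6 and Lemma 1 give $H\le D_{\rm dyn}(\kappa)\le S(a_0^{-1}+b_0^{-1})^{-1}$. The ratio of these two bounds tends to $1$, which proves (9).

For $1<\kappa'<\min\{\kappa,2\}$, choose Monod kinetics with $a_0/b_0=\kappa'-1$. The limit (9) is then $K(\kappa')$. Let $\kappa'\uparrow\min\{\kappa,2\}$ and apply Theorem 5. For $\kappa=1$, the ratio is always $1$. ∎

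For example, with suitable kinetics, a pump whose capacity is 1% above the mean flow can raise the threshold by more than 19%.

### C. The exact threshold at low feed

The quota stores vitamin, so fast cycles might outperform slow ones. The next result excludes this in an explicit parameter region. Let $\varphi$ and $\rho$ be Monod functions, and let $k_s,k_c$ be the half-saturation constants of $\varphi,\psi$ in the units of (1). Set

$$r_1=S/k_s,\qquad r_2=S/k_c,\qquad q_S=1+\rho(S)/m,\qquad\lambda=\varphi(S)\ln(q_S)/m.$$

**Theorem 8.** *Suppose that the kinetics are Monod and*

$$r_2(1+r_1)\le4,\qquad\lambda(1+r_1)(1+r_2)\le1.\tag{10}$$

*Then $D_{\rm dyn}(\kappa)=H$ for every $\kappa>1+\varphi(S)/\psi(S)$.*

*Proof.* By Proposition 6, it suffices to show that survival implies $D\le H$. Let $\omega(p)=1-\psi(p)/m=m/(m+\rho(p))$. Since $v\le p$,

$$\omega(p)\,\frac{\dot q}q\le\omega(p)\Big(\frac{m+\rho(p)}q-m\Big)=\psi(p)-\mu(q).$$

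The bounded function $U=\omega(p)\ln(q/q_S)$ therefore satisfies

$$\dot U\le\psi(p)-\mu(q)+\frac{\psi'(p)}m\,\dot p\,\ln\frac{q_S}q.$$

Here $q\ge1$ and $\limsup q\le q_S$, while $\dot p$ is bounded and at most $\varphi(s)e$. Thus $\dot p\ln(q_S/q)\le\varphi(s)e\ln q_S+o(1)$. Averaging and using Lemma 1, we obtain

$$\frac DH\le\langle F\rangle,\qquad F=\frac g{\varphi(S)}+\frac{\psi(p)}{\psi(S)}+\lambda\,\frac{\varphi(s)}{\varphi(S)}\,\frac{\psi'(p)e}{\psi(S)}.$$

The function $F$ is continuous in $(s,e,p,e/x)$. Multiplying $(s,e,p)$ by $S/z\to1$ leaves $e/x$ unchanged. It is therefore enough to prove $F\le1$ when $s+e+p=S$.

Choose units in which $S=1$. Then

$$\frac{\varphi(s)}{\varphi(1)}=\frac{(1+r_1)s}{1+r_1s},\qquad1-\frac{\psi(p)}{\psi(1)}=\frac{s+e}{1+r_2p},\qquad\frac{\psi'(p)}{\psi(1)}=\frac{1+r_2}{(1+r_2p)^2}.$$

Multiply the inequality $F\le1$ by $x(1+r_1s)(1+r_2p)$ and use $(s+e)x=e+sp$. It becomes

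$$r_2(1+r_1)\,sep+\frac{\lambda(1+r_1)(1+r_2)}{1+r_2p}\,xse\ \le\ xe+sp(1+r_1s).$$

By (10) and $1-s=x$, this follows from $4sep\le x^2e+sp$. Since $x^2\ge4ep$ and $s\ge s^2$, we indeed have $x^2e+sp\ge p(4e^2+s^2)\ge4sep$. ∎

## VI. Longer chains and cell mortality

### A. Chains of $n$ trophic levels

Consider $n-1\ge1$ bacterial strains, each with its own allocation $\alpha_i$. Strain $i$ consumes $s_i$ and secretes $s_{i+1}$, and the algae consume $s_n=v$. With $f_1=dS$ and $f_{i+1}=\alpha_i\varphi_i(s_i)e_i$, the equations are

$$\dot s_i=f_i-\varphi_i(s_i)e_i-ds_i,\qquad\dot e_i=\big((1-\alpha_i)\varphi_i(s_i)-d\big)e_i\qquad(i<n),$$

together with $\dot v=f_n-\rho(v)c-dv$ and the equations for $q,c$ in (1). Each $\varphi_i$ satisfies the assumptions on $\varphi$.

Put $\varphi_n=\psi$, $e_n=qc$ and $\alpha_n=0$. Solving the equilibrium equations successively shows that an equilibrium with all species present exists at $d>0$ if and only if

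$$\sum_{i=1}^n\frac{\varphi_i^{-1}\big(d/(1-\alpha_i)\big)}{\pi_i}<S,\qquad\pi_i=\prod_{j<i}\alpha_j.\tag{11}$$

Let $D_{\rm stat}$ be the supremum of such $d$ over constant allocations, and define $D_{\rm dyn}(\infty)$ as before.

**Theorem 9.** *For a chain of $n$ levels,*

$$\Big(\sum_{i=1}^n\frac1{\varphi_i(S)}\Big)^{-1}\le D_{\rm dyn}(\infty)\le nD_{\rm stat}.$$

*The factor $n$ cannot be reduced, even for Monod kinetics.*

*Proof. Upper bound.* The total mass $z=\sum_i(s_i+e_i)$ satisfies $\dot z=d(S-z)$. For $i<n$, the quantity $x_i=e_i+\sum_{j>i}(s_j+e_j)\ge c$ satisfies $\dot x_i=\varphi_i(s_i)e_i-dx_i$. As in Lemma 1, survival implies $D\le\varphi_i(\langle s_i\rangle)$ for all $i\le n$. Hence $\sum_i\varphi_i^{-1}(D)\le S$.

Now take $d<D/n$ and $1-\alpha_i=1/(n-i+1)$, so that $\pi_i=(n-i+1)/n$. By convexity of $\varphi_i^{-1}$, the $i$-th term of (11) satisfies

$$\varphi_i^{-1}(\pi_ind)/\pi_i\le\varphi_i^{-1}(nd)<\varphi_i^{-1}(D).$$

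So (11) holds, and $D_{\rm stat}\ge D/n$.

*Lower bound.* Suppose $D\sum_i1/\varphi_i(S')<1$, where $S'=S-(n+2)\eta>0$ and $\eta>0$. Start with $z=S$, $q\le q_S=1+\rho(S)/m$, and $e_i=\eta$ for $i<n$. In each period of length $T$, apply the following controls.

- On $[0,1)$, set $d=DT$ and $\alpha_i=1$ for all $i<n$.
- On $[1,T)$, set $d=0$. Keep $\alpha_i=0$ until $e_i$ returns to $\eta$, and $\alpha_i=1$ afterwards.

At time $1$ we have $e_i=\eta\exp(-DT)$ for $i<n$. Since $\dot x_1\le\eta\varphi_1(S)-DTx_1$ on $[0,1)$, we also have $x_1(1)\le\eta$ for large $T$.

Let $t_0=1$, and let $t_i$ be the time at which $e_1,\dots,e_i$ have all returned to $\eta$. After $t_{i-1}$, the function $V=\sum_{j<i}(i-j)s_j$ satisfies $\dot V=-\eta\sum_{j<i}\varphi_j(s_j)$. Since $\varphi_j(s)\ge s\varphi_j(S)/S$ on $[0,S]$, it decays exponentially. Thus $\sum_{j<i}s_j\le\eta$ after time $t_{i-1}+C$, with $C$ independent of $T$.

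For $i<n$, the downstream mass $x_i-e_i\le\eta$ is constant until $e_i$ returns to $\eta$. From time $t_{i-1}+C$ until that return, mass balance gives $s_i\ge S-(i+2)\eta\ge S'$. Hence

$$t_i\le t_{i-1}+C+DT/\varphi_i(S').$$

For large $T$, all strains therefore recover within the period. Moreover, $v+qc\ge S-n\eta$ during a final interval of length at least $T\big(1-D\sum_{i<n}1/\varphi_i(S')\big)-O(1)$. The algal step of Proposition 6, with growth rate $\psi(S')$, gives $c_{k+1}\ge\min\{\eta/q_S,\,2c_k\}$. The chain persists.

*Sharpness.* Take Monod kinetics with a common initial slope $a_0$. The numbers $w_i=(1-\alpha_i)\pi_i$ sum to $1$. The left side of (11) is thus at least $(d/a_0)\sum_i1/w_i\ge n^2d/a_0$, so $D_{\rm stat}\le a_0S/n^2$. The lower bound on $D_{\rm dyn}(\infty)$ is asymptotic to $a_0S/n$ as $S\to0$. ∎

### B. Cell mortality

Return to two species, and subtract death terms $\ell_ee$ from $\dot e$ and $\ell_cc$ from $\dot c$ in (1). Assume $0<\ell_e<\varphi(S)$ and $\ell_c>0$. We no longer prescribe the mean dilution. As in [1], we only require $0\le d\le d_{\max}$, for an arbitrary $d_{\max}>0$. Solutions remain bounded because $\dot z\le d(S-z)$. Define

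$$h(s)=\int_0^s\Big(1-\frac{\ell_e}{\varphi(\sigma)}\Big)_+\mathrm d\sigma,\qquad A=h(S).$$

Here $A$ is the area under a yield curve, and $P(\ell_e)$ is the area of the largest rectangle under that curve, so $P(\ell_e)<A$. This is the classical comparison of batch and stirred-tank yields [10, Ch. 7]. We show that the two areas give the exact thresholds for sustained harvesting.

**Theorem 10.**

*(a) If $\ell_c<\psi(P(\ell_e))$, some equilibrium has a positive harvest rate. Otherwise, the total harvest $\int_0^\infty d(t)c(t)\,\mathrm dt$ is finite whenever $d$ is constant, even if $\alpha$ varies.*

*(b) If $\ell_c<\psi(A)$, some periodic control and initial state give persistence and a positive long-run harvest rate. If $\ell_c>\psi(A)$, the total harvest is finite under every control.*

*Proof. (a)* If $\ell_c<\psi(P(\ell_e))$, then $d+\ell_c<\psi(P(d+\ell_e))$ for small $d>0$. Let $\sigma$ attain $P(d+\ell_e)$. A positive equilibrium is given by

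$$s=\sigma,\quad1-\alpha=\frac{d+\ell_e}{\varphi(\sigma)},\quad e=\frac{d(S-\sigma)}{\varphi(\sigma)},\quad v=\psi^{-1}(d+\ell_c),\quad c=\frac{d\,(P(d+\ell_e)-v)}{\rho(v)},$$

with $q=1+\rho(v)/m$.

Conversely, an infinite harvest at constant $d$ requires $d>0$ and survival. As in Lemma 1, $d+\ell_c\le\psi(\langle v\rangle)$. Averaging the derivative of $s+e+v$ gives $\langle v\rangle\le\langle S-s-(d+\ell_e)e/d\rangle$. Substituting (5) and arguing as in Lemma 2 gives $\langle v\rangle\le P(d+\ell_e)\le P(\ell_e)$. Hence $\ell_c<\psi(P(\ell_e))$.

*(b), upper bound.* The function $h$ is convex and $h'\varphi=(\varphi-\ell_e)_+$. Therefore $W=h(s)+e+p$ satisfies

$$\dot W\le d\big(h'(s)(S-s)-e-p\big)\le d(A-W).$$

If $\int_0^\infty d<\infty$, the harvest is finite because $c$ is bounded. Otherwise $\limsup v\le A$, so $\limsup\mu(q)\le\psi(A)$. When $\ell_c>\psi(A)$, the algae then decay exponentially.

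*(b), construction.* Let $s_0=\varphi^{-1}(\ell_e)$. Fix $\eta\in(0,A/3)$ with $S-\eta>s_0$ and $\psi(A-3\eta)>\ell_c$. For large $T$, set

$$\varepsilon=T^{-2},\qquad s_\varepsilon=\varphi^{-1}(\ell_e+\varepsilon),\qquad e_\varepsilon=\varepsilon(S-s_\varepsilon)/\varphi(s_\varepsilon).$$

The equations for $(s,e)$ do not involve the algae. We build a closed orbit for them from four arcs, starting at $(s_\varepsilon,e_\varepsilon)$.

1. Apply $(\alpha,d)=(0,d_{\max})$ until $s=S-\eta$. Over bounded times $e$ remains of exact order $\varepsilon$, so this takes time $O(1)$.

2. Apply $(0,0)$, which conserves $e+h(s)$ while $s>s_0$, until the orbit meets the curve
$$\Gamma:\quad e=e_\varepsilon+\ell_e\int_{s_\varepsilon}^s\frac{\mathrm d\sigma}{\varphi(\sigma)}.$$
The arc starts below $\Gamma$. Near $s_0$, its level curve has height close to $h(S-\eta)>0$, whereas $\Gamma$ has height close to $0$. They thus meet at a value of $s$ bounded away from $s_0$. The growth rate of $e$ is bounded below along the arc, which takes time $O(\ln T)$.

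3. Apply $(1,0)$. The orbit follows $\Gamma$ with $\dot e=-\ell_ee$, and reaches $(s_\varepsilon,e_\varepsilon)$ in time $O(\ln T)$. Since $\frac{\mathrm d}{\mathrm dt}(e+h(s))=-\varphi(s)e$, the vitamin secreted is $h(S-\eta)+o(1)\ge A-\eta+o(1)$.

4. Apply $(0,\varepsilon)$ for a time $T$. The pair $(s,e)$ stays at $(s_\varepsilon,e_\varepsilon)$.

The period is $\tau=T+O(\ln T)$. Choose the remaining initial data so that $z\le S$.

Suppose $c\le\varepsilon$ throughout a period. Uptake and dilution then remove only $O(\varepsilon\tau)=o(1)$ vitamin on arcs 3 and 4. So $v\ge A-2\eta$ on arc 4, and $\mu(q)\ge\psi(A-3\eta)$ there after a bounded time. For large $T$,

$$\ln(c_{k+1}/c_k)\ge\big(\psi(A-3\eta)-\ell_c\big)T-O(\ln T)\ge\ln2.$$

If instead $c>\varepsilon$ at some time in the period, then $c_{k+1}\ge\varepsilon\exp(-(d_{\max}+\ell_c)\tau)$. Hence $c$ stays bounded away from zero, and so does the harvest per period. ∎

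The interval $\psi(P(\ell_e))\le\ell_c<\psi(A)$ is never empty. On it, every steady state has zero productivity, while the dynamic harvest can grow linearly with the horizon.

## VII. Numerical comparison of the static and dynamic thresholds

We use the parameters of [1, Table I]. For Monod growth and $d\le\varphi(S)$, (3) gives

$$P(d)=\Big(\sqrt{S(1-d/\varphi_{\max})}-\sqrt{k_sd/\varphi_{\max}}\Big)^2.$$

At $S=7$ mg/L, the left sides of (10) are approximately $1.43$ and $0.84$. Both increase with $S$, so Theorem 8 applies for all $S\le7$ mg/L. In this range $\varphi(S)<\psi(S)$, so $\kappa=2$ suffices.

**Table I.** Washout thresholds in day⁻¹, without mortality.

| $S$ (mg/L) | $D_{\rm stat}$ | $D_{\rm dyn}(\infty)$ | Ratio | Justification |
|---|---|---|---|---|
| $\to0$ | $\to0$ | $\to0$ | $1.91$ | Theorem 7 |
| $1$ | $0.0263$ | $0.0480$ | $1.82$ | Theorem 8 |
| $7$ | $0.168$ | $0.248$ | $1.47$ | Theorem 8 |
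| $20$ | $0.396$ | $\ge0.451$ | $\ge1.13$ | Proposition 6 |
| $500$ | $0.909$ | $\le0.916$ | $\le1.01$ | Lemma 1 |

At low feed, the kinetics of [1] come close to the universal factor of two. At the feed of 500 mg/L used in the simulations of [1], no control raises the threshold by more than 1%.

With mortality, $S=7$ mg/L and the illustrative value $\ell_e=0.1$ day⁻¹, the two critical algal death rates of Theorem 10 are approximately $0.263$ and $0.355$ day⁻¹.

## VIII. Conclusions

For concave kinetics, time-varying control raises the washout threshold of [1] by at most the factor $K(\kappa)\le2$. This bound is sharp, and any gain requires both controls to vary. For chains with unrestricted peak dilution, the sharp factor is the number of trophic levels. With mortality, periodic control can sustain a harvest when no steady state can.

Two limitations remain. Our near-optimal cycles are long and pass through small populations, so they are not designed for high productivity or for robustness to demographic noise. Also, outside the region (10) we have bounds on $D_{\rm dyn}$ but no general formula.
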